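# Collapse of Local Eigenmaps: a sharp distortion threshold for Hessian-type embedding methods on nonconvex domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Grimes showed that the isometric coordinates of a manifold can be read off from the nullspace of a local quadratic form, for any open connected parameter domain. We show that this principle is unstable, and that no change in how the form treats curved neighborhoods can repair it.

Call a quadratic form *Hessian-type with range* $h$ if it meets two requirements. It is a sum of nonnegative terms, each computed from a ball of radius $h$, invariant under rigid motions, and zero on constants. On planar data it vanishes on affine functions and obeys a Poincaré inequality and a cutoff inequality. The Hessian functional and Local Tangent Space Alignment (LTSA) are examples.

For every $d\ge2$ and $Ch\le\eta\le1$, we construct one hypersurface, within distortion $\eta$ of a perforated $d$-cube, that defeats all such forms with given constants. Either the spectral gap vanishes, or the lowest eigenfunctions are nearly constant on 99% of the data. The threshold is sharp: on the same class of manifolds, LTSA has error $O(\eta/h)$.

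For suitably designed finite samples, the example can be made smooth and exactly isometric. So for $\alpha<1/2$, a Hessian-type method that handles all well-spread $N$-point samples from isometric embeddings of bounded $C^{1,\alpha}$ norm needs neighborhoods of order at least $N^{1-2\alpha}$ points.

**Keywords:** Manifold Learning; Hessian Eigenmaps; Tangent Space Alignment; Stability; Holonomy; Lower Bounds.

## 1 Introduction

An influential article of Donoho and Grimes [1] removed the convexity assumption of Isomap [2]. Its Theorem 1 concerns a manifold $M$ isometric to an open connected set $\Theta\subset\mathbb R^d$. It says that the nullspace of $\mathcal H(f)=\int_M\|H_f\|_F^2$ consists of the affine functions of the parameter. Since $\mathcal H$ is local, this leads to a sparse eigenproblem.

Isometry will seldom hold exactly, and a finite sample cannot confirm that it does. One would therefore like a version of the theorem in which small distortion causes small error. If $\mathcal H$ lacks this property, there are many natural repairs to try. One could fit tangent coordinates more carefully, correct for curvature, or give less weight to suspicious neighborhoods.

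In this paper we rule out all repairs of this kind at once. We require a method to behave like $\mathcal H$ on planar data, and let it use any invariant nonnegative local form elsewhere. We show that a method of range $h$ cannot tolerate distortion beyond a constant multiple of $h$. To tolerate a fixed distortion, each local fit must see a fixed fraction of the whole data set.

The mechanism is a small bridge that leaves a plane and returns to it through three congruent folds. Carrying a gradient across the bridge rotates it slightly, but no single neighborhood can see this. If a method enforces its constraints at the folds, then bridges attached to a solid plate penalize the *gradient* of $f$. If it relaxes them, then plates joined only by bridges bend almost freely. A nonconvex domain can contain both arrangements, and a local rule cannot tell which one a given fold belongs to.

## 2 Notation and Motivation

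Let $d\ge2$ and $0<h\le1$. We consider $M=\psi(\Theta)$, where $\Theta\subset[0,1]^d$ is open and connected and $\psi:\Theta\to\mathbb R^n$ is a smooth embedding.

On a long thin domain, small distortions accumulate and failure is no surprise. We exclude such examples, and measure distortion, as follows.

**(D1)** *Good connections.* Every point of $[0,1]^d$ is within $\Lambda h$ of $\Theta$. Any $\theta,\theta'\in\Theta$ are joined in $\Theta$ by a path of length at most $\Lambda(h+|\theta-\theta'|)$. For $\theta\in\Theta$ and $r\le h$, the set $\Theta\cap B(\theta,r)$ contains a ball of radius $r/(8d)$.

**(D2)** *Distortion $\eta$.* Whenever its numerator or denominator is at most $2h$, the ratio $|\psi(\theta)-\psi(\theta')|/|\theta-\theta'|$ lies in $[1-\eta,1+\eta]$.

The data are a measure $\mu$ on $M$, of one of two kinds.

- *Population.* Here $\mu$ is the volume measure.
- *Sample of mesh $\varepsilon$.* Here $\mu$ puts mass $\varepsilon^d$ on each of $N$ points. The points are at least $\varepsilon/(4d)$ apart, and every point of $M$ is within $\varepsilon$ of one of them. We always assume $\varepsilon\le c_0h$, where $c_0=c_0(d)$ is small.

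Under (D1) and (D2), with $\Lambda$ fixed and $\eta$ small, we have $N\asymp\varepsilon^{-d}$, and a neighborhood of radius $h$ holds about $h^dN$ points. We write $\|f\|_U^2=\int_Uf^2\,d\mu$, and omit $U$ when it is $M$. Functions are smooth with bounded derivatives. For a sample, only their values at the data points matter.

## 3 Hessian-Type Functionals

A *method* assigns to each data point $m$ a nonnegative quadratic form $q_m$, with $q_m(f)$ integrable in $m$. Put
$$Q(f;U)=\int_Uq_m(f)\,d\mu(m),\qquad Q(f)=Q(f;M).$$
The method embeds the data using the lowest eigenfunctions of $Q$. We write $\lambda_1\le\lambda_2\le\cdots$ for the min-max values of $Q(f)/\|f\|^2$.

A *planar cube* is an open $d$-cube $U\subset M$ of side $10h$ such that all of $M$ within distance $2h$ of $U$ lies in the plane of $U$. Let $U^+$ be the part of $M$ within $h$ of $U$, and let $U^-=\{m\in U:M\cap B(m,h)\subset U\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[6,\infty)$. Let $\chi_U=\chi(s/h)$, where $s$ is the distance to any one face of $U$.

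A method is *Hessian-type*, with range $h$ and constant $A$, if it obeys the following.

**(L1)** *Locality.* $q_m(f)$ depends only on $\mu$ and $f$ in $B(m,h)$. It is unchanged when a rigid motion, possibly a reflection, is applied to the data, the point and the function. It vanishes on constants.

**(L2)** *Exactness on planes.* If the data in $B(m,h)$ lie in a $d$-plane, then $q_m$ vanishes on affine functions.

**(L3)** *Ellipticity on planes.* For every planar cube $U$,
$$\min_{a\text{ affine}}\|f-a\|_U^2\le A\,Q(f;U^+),\tag{1}$$
$$Q(\chi_Uf;U^-)\le A\big(Q(f;U)+\|f\|_U^2\big).\tag{2}$$

No bound, above or below, is imposed on $q_m$ in curved neighborhoods. Here are the main examples.

- *The Hessian functional.* For population data, $h^4\mathcal H$ is Hessian-type for every $h$, with $A=A(d)$. Inequality (1) is the Poincaré inequality applied twice. Inequality (2) follows from the product rule and interpolation.

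- *LTSA* [3]. Let $\nu_m$ be $\mu$ restricted to $B(m,h)$ and normalized. Let $\Pi_m$ be the projection in $L^2(\nu_m)$ onto the constants and the principal components whose variance exceeds the $(d+1)$-st. Put $q_m(f)=\int(f-\Pi_mf)^2d\nu_m$. This is Hessian-type for both kinds of data, with $A=A(d)$; see Appendix C.

- *Repairs of these.* On nonplanar neighborhoods, either form may be replaced by any nonnegative form obeying (L1).

Two questions arise:

(Q1) How much distortion can the best Hessian-type method tolerate?

(Q2) For sampled data, does exact isometry remove the difficulty?

## 4 The Threshold

For $M_0\subset M$, let $\mathrm{Var}_0(f)=\min_{c\in\mathbb R}\|f-c\|^2_{M_0}$. Let $\lambda_K^0\ge\lambda_K$ be the $K$-th min-max value among functions vanishing on $M_0$.

**Theorem 1** *Fix $d\ge2$, $A\ge1$, $K\ge d+2$ and $0<\delta<1$. There are $C_*$ and $\Lambda$ such that, whenever $C_*h\le\eta\le1$, the following exist:*

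- *a pair $(\Theta,\psi)$ obeying (D1) and (D2), where $\psi(\theta)=(\theta,z(\theta))\in\mathbb R^{d+1}$, with $z$ smooth on the cube and $|\nabla z|^2\le\eta$;*
- *a subset $M_0\subset M$;*
- *for each $\varepsilon\le c_0h$, a sample of mesh $\varepsilon$.*

*For the population, and for each of these samples, $\mu(M_0)\ge(1-\delta)\mu(M)$, and every Hessian-type method with range $h$ and constant $A$ obeys*
$$\lambda_K^0\,\mathrm{Var}_0(f)\le\delta\,Q(f)\qquad\text{for all }f.\tag{3}$$

The proof is in Appendix A. The example does not depend on the method, and its parameters are recovered by dropping the last coordinate.

Inequality (3) leaves two possibilities, and in either case we say that the method *collapses*.

- If $\lambda_K^0=0$, there is no gap after the $(d+1)$-st eigenvalue. For a sample, the nullspace contains $K$ independent vectors that vanish on $M_0$.
- If $\lambda_K^0>0$, every $f$ with $Q(f)\le\lambda_K\|f\|^2$ has $\mathrm{Var}_0(f)\le\delta\|f\|^2$. Thus every combination of the first $K$ eigenfunctions is nearly constant on most of the data.

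**Corollary 2** *For any $K$ and $\delta$ as above, and any $\eta>0$, there is a smooth graph of distortion at most $\eta$ on which $\mathcal H$ collapses. On the same graph, so does every invariant nonnegative differential quadratic form that vanishes on constants and agrees with $\|H_f\|_F^2$ wherever $M$ is locally planar.*

To see this, assume $\eta\le1$ and take $h=\eta/C_*$. After multiplication by $h^4$, all these forms are Hessian-type with the same constant. $\square$

The next result completes the answer to (Q1).

**Theorem 3** *There are $c,C>0$, depending only on $d$ and $\Lambda$, with the following property. Suppose (D1) and (D2) hold with $\eta\le ch$. For either kind of data, LTSA with range $h$ has $\lambda_{d+1}\le C\eta^2h^2$ and $\lambda_{d+2}\ge ch^4$. Every $f$ with $Q(f)\le\lambda_{d+1}\|f\|^2$ is within $C(\eta/h)\|f\|$ of an affine function of $\theta$.*

The answer to (Q2) is negative.

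**Theorem 4** *Each sample in Theorem 1 can be chosen to be also a sample of mesh $\varepsilon$ from a pair $(\tilde\Theta,\tilde\psi)$ obeying (D1) and (D2), where $\tilde\psi:\tilde\Theta\to\mathbb R^{d+1}$ is a smooth, exactly isometric embedding. The two parameter values of each data point differ by at most $\eta h$. For $0<\alpha\le1$, the $\alpha$-Hölder seminorm of $D\tilde\psi$ is at most $C(d)\sqrt\eta\,\varepsilon^{-\alpha}$.*

This manifold meets every hypothesis of Theorem 1 of [1]. Take $\eta=C_*h$. Then the seminorm is bounded independently of $N$ as long as $h\le\varepsilon^{2\alpha}$. For $\alpha<1/2$, neighborhoods of up to order $N^{1-2\alpha}$ points therefore lead to collapse within a bounded $C^{1,\alpha}$ class. Neighborhoods of bounded size lead to collapse within a bounded $C^{1,1/2}$ class.

We prove Theorem 4 in Appendix B and Theorem 3 in Appendix C.

## 5 The Perforated Sheet

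We now describe the example. From here on we measure lengths in units of $h$, so the unit cube becomes $[0,R]^d$ with $R=1/h$. The small parts are drawn in $\mathbb R^3$ and then multiplied by $(-5,5)^{d-2}$. We identify $\mathbb R^d$ with a horizontal hyperplane in $\mathbb R^{d+1}$.

**Parameters:** an angle $\beta=c(d)\sqrt\eta$, with $c(d)$ small; a fraction $\delta_1$; and lengths $L_0<L_1<L_2$. Here $L_0=L_0(d)$ is a multiple of 10, and each length divides the next.

**Procedure:**

- *Make a Fold.* Bend a strip of width 10 through the angle $\beta$, about a line perpendicular to its length. Round the crease so that the profile is the graph of $\tan(\beta/2)\rho$. Here $\rho$ is a fixed smooth even function with $\rho(s)=|s|$ for $|s|\ge1/2$.

  On the two planar wings, let $t$ be signed distance from the line, and let $y\in(-5,5)^{d-1}$ be the transverse coordinates, with $y_1$ along the line. The fold $F$ is the part between $t=-30$ and $t=30$, and $F^\circ$ is the part between $t=-25$ and $t=25$. Its *ports* are the planar cubes $U_\pm=\{10<\pm t<20\}$.

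- *Make a Bridge.* Take a shallow pyramid with threefold symmetry, whose faces $P_0,P_1,P_2$ have normals at mutual angle $\beta$. Let $P_0$ be horizontal, and put $P_3=P_0$. If $\varphi$ is the face angle at the apex, the deficit $\omega=2\pi-3\varphi$ is the area of the spherical triangle of normals. Thus $\omega\asymp\beta^2$.

  For $j=1,2,3$, lay a fold $F_j$ across the edge between $P_{j-1}$ and $P_j$, centered 1000 units from the apex. Let $t$ increase toward $P_j$ and let $y_1$ point away from the apex. In each of $P_1$ and $P_2$, prolong the two wings to 10 units past the point where their axes cross.

  The result is the bridge $\Gamma$. Its two wings in $P_0$ are the *entry foot*, on $F_1$, and the *exit foot*, on $F_3$. Their ports are $U_{in}$ and $U_{out}$. Removing the tips $|t|\ge25$ of the feet leaves $\Gamma^\circ$.

- *Make a Module.* Place the bridge over the middle of an empty horizontal $d$-cube of side $L_0$. Join the entry foot to the right face, and the exit foot to the left face, by horizontal polygonal corridors of width 10. "Right" means the direction of increasing $x_1$.

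  Each corridor first continues its foot in a straight line for 40 units. Except where they are joined, the corridors, the projected bridge and the faces of the cube stay at least 10 units apart. All shapes are chosen uniformly in small $\beta$.

  A module has *type 0* if the $t$-axis of the entry foot points along $x_1$, and *type 1* if its $y_1$-axis does.

- *Build the Plate.* Put $J=\lfloor R/L_2\rfloor$ and $I=\lceil\delta_1J\rceil$. Divide $(0,JL_2)^d$ into $J$ layers of thickness $L_2$ perpendicular to $x_1$. The first $J-2I$ layers form the plate.

  Divide the plate into cells of side $L_1$. In each cell, replace $2^dd!$ cubes of the $L_0$-grid by the images of one module under all signed permutations of the coordinates. Keep these cubes at least $L_0$ from each other and from the cell boundary. The remaining solid part of the plate is $M_0$.

- *Build the Hinge Zone.* From each of the last $2I$ layers, remove the leftmost slice of thickness $L_0$, leaving a slab. Span each gap by $J^{d-1}$ translated modules at spacing $L_2$. Use type 0 in the first $I$ gaps and type 1 in the last $I$.

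- *Choose the Sample.* On $F$, take the cell centers of a product grid in arclength and $y$, with spacings between $\varepsilon/(2d)$ and $\varepsilon/d$. This set has the reflection symmetries of $F$. Copy it to the three folds.

  Complete it on $\Gamma$ by repeatedly adding a point farther than $\varepsilon/2$ from all earlier ones. Copy the result to every bridge, and complete it on $M$ in the same way. The first completion adds no point to a fold, and the second adds none to a bridge.

  In the second completion, avoid certain thin wedges in the entry corridors, specified in Appendix B. They play no part in Theorem 1, and the covering radius remains at most $0.7\varepsilon$.

**Remarks.**

- *Distortion.* The resulting $M$ is a graph over its projection $\Theta$. Extending each bridge slightly and multiplying its height by a cutoff gives a smooth $z$ on the whole cube, with $|\nabla z|\le C\beta$. For small $c(d)$, this gives $|\nabla z|^2\le\eta$ and hence (D2).

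- *Connections.* Condition (D1) holds with $\Lambda=C(d)L_2$, since a path needs only a detour of order $L_2$ per layer or cell.

- *Mass.* We have $\mu(M\setminus M_0)\le C(d)(L_1^{-d}+\delta_1+J^{-1})\mu(M)$. We fix $L_1$ and $\delta_1$, depending on $d$ and $\delta$, so that this is at most $\delta\mu(M)$ for all large $J$. The length $L_2$ is chosen in Appendix A.

- *Flatness.* $M$ consists of pieces of planes and cylinders. Every neighborhood that the method examines is exactly isometric to a subset of $\mathbb R^d$.

## 6 Comparison to Earlier Work

The closest negative results are those of Goldberg, Zakai, Kushnir and Ritov [4]. They give necessary conditions for the success of five spectral algorithms, including Hessian LLE and LTSA, and show that elongated domains can violate them. Ting and Jordan [5] formulate the class of local spectral methods. They prove that those which impose a Neumann boundary condition cannot return isometric coordinates, an obstruction that Hessian LLE and LTSA avoid. Brand [6] observed that eigenvector embeddings become unstable as the problem grows.

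These results leave open whether a better local rule could succeed. Theorem 1 applies to all rules obeying (L1)–(L3), on a domain of bounded aspect ratio, and Theorem 3 matches it up to constants. By contrast, the global method of classical scaling has perturbation bounds in which no neighborhood radius appears [7].

Theorem 3 is included for sharpness. Its proof follows the usual perturbation analysis of alignment matrices, as in Zha and Zhang [8]. The idea that many small defects can add a lower-order term to an energy is familiar from the "crushed ice" problem of Rauch and Taylor [9]. The new step here is Lemma 7, which shows that a local rule can avoid such a term only by creating a hinge.

## 7 Discussion

The nullspace principle of [1] works on nonconvex domains because it passes affine information through any corridor. We have shown that this same feature limits its stability, since the information is also passed around cycles where it is slightly inconsistent.

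Several restrictions should be kept in mind.

- The domains are perforated at the scale $h$. We make no claim about the best method for convex $\Theta$.
- The samples are well spread but designed. We do not treat independent random samples.
- For the discrete Hessian LLE matrix, as opposed to $\mathcal H$, inequality (1) is a hypothesis. Ye and Zhi [10] show that even its nullspace property depends on the neighborhoods.
- We do not show that the exponent $1-2\alpha$, or the error bound $\eta/h$ below the threshold, is optimal.

A method that escapes Theorem 1 must give up one of our assumptions. It might use long-range information, or a nonlinear step such as reweighting after a first global solution.

## A Appendix: Proof of Theorem 1

Constants $c,C$ depend only on $d$ and $A$ unless we say otherwise. We begin by extending (1) to chains of cubes.

**Lemma 5** *Let $U_1,\dots,U_r$ be planar cubes in one plane. Call two of them adjacent if they share a ball of radius 1, and suppose the resulting graph is connected. Then for each $f$ there is an affine $a$ with*
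$$\sum_i\|f-a\|_{U_i}^2\le C_r\,Q\Big(f;\bigcup_iU_i^+\Big).$$

*Proof.* Let $a_i$ be the best affine fit on $U_i$. On a planar unit ball in $M$ with center $x$, an affine function $b$ has $\int b^2d\mu\asymp b(x)^2+|\nabla b|^2$. This holds for samples too, since $\varepsilon\le c_0$.

Apply this to $a_i-a_j$ for adjacent cubes. Its squared value and squared gradient at $x$ are at most $C(\|f-a_i\|^2_{U_i}+\|f-a_j\|^2_{U_j})$. Now sum along paths from $U_1$, use (1), and take $a=a_1$. $\square$

For affine functions $a,b$ of $(t,y)$, define the energy of a fold by
$$E(a,b)=\inf_f\big\{Q(f;F^\circ)+\|f-a\|^2_{U_-}+\|f-b\|^2_{U_+}\big\}.$$
As a partial infimum of a nonnegative quadratic form, $E$ is a nonnegative quadratic form. Unit balls centered in $F^\circ$ see only $F$, so by (L1) all folds have the same $E$. Write $\nabla'$ for the gradient in the two variables $(t,y_1)$.

**Lemma 6** *There are $\kappa\ge0$, a matrix $D=\mathrm{diag}(\pm1,\pm1)$, and an affine function $\ell$, equal either to $y_1$ or to $t$ plus a constant, such that*
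$$E(a,b)\ge\kappa\,|\nabla'b-D\nabla'a|^2\quad\text{for all }a,b,\qquad E(\ell,0)\le2\kappa .$$

*Proof.* Write $a=u+p_0t+\sum_{i\ge1}p_iy_i$, and use primes for the coefficients of $b$. Since constants cost nothing, $E$ depends on $u,u'$ only through $u-u'$.

The reflections $y_i\mapsto-y_i$ decouple each pair $(p_i,p_i')$, $i\ge1$, from all other variables. The reflection exchanging the wings fixes $p_0-p_0'$ and $p_i+p_i'$. It changes the signs of $u-u'$, $p_0+p_0'$ and $p_i-p_i'$. The only cross term that can survive is therefore the one between $u-u'$ and $p_0+p_0'$. Completing the square gives
$$E=\sigma\big(u-u'-\xi(p_0+p_0')\big)^2+\sum_{i=0}^{d-1}\Big[\gamma_i^-(p_i-p_i')^2+\gamma_i^+(p_i+p_i')^2\Big],$$
with $\sigma,\gamma_i^\pm\ge0$ and $\xi\in\mathbb R$.

Put $\kappa_i=\max(\gamma_i^-,\gamma_i^+)$ and $\kappa=\min(\kappa_0,\kappa_1)$. For $i=0,1$, let the corresponding entry of $D$ be $+1$ if $\gamma_i^-\ge\gamma_i^+$, and $-1$ otherwise. This gives the lower bound.

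Finally, $E(t+\xi,0)\le2\kappa_0$ and $E(y_1,0)\le2\kappa_1$. Choose $\ell$ according to the smaller $\kappa_i$. $\square$

For an affine function $a$ on the horizontal plane, define the energy of a bridge by
$$V(a)=\inf_f\big\{Q(f;\Gamma^\circ)+\|f-a\|^2_{U_{in}}+\|f-a\|^2_{U_{out}}\big\}.\tag{A1}$$
This is a nonnegative quadratic form in $\nabla a$. Let $v$ be its trace, which is the same for every bridge. Constant competitors show that $v\le C$.

**Lemma 7** $\ \kappa\beta^4\le Cv$.

*Proof.* Each face of the pyramid carries two frames $(t,y_1)$, one from each of its edges. The change of components from the earlier frame to the later one is a rotation $Z$ through the angle $\varphi$. It is the same in all three faces. Put $W=(ZD)^3$. There are three cases:

- If $D$ is the identity, $W$ is a rotation through $\pm\omega$.
- If $D$ is minus the identity, $W$ is the negative of such a rotation.
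- If $\det D=-1$, then $W$ is a reflection.

In every case there is a unit vector $e$ with $|We-e|\ge c\beta^2$. Choose $a$ with $|\nabla a|=1$ and $\nabla'a=e$ in the frame of the entry foot.

Take any $f$, and let $\mathcal E$ be the expression in braces in (A1). In $P_1$, the two ports are joined by a chain of boundedly many planar cubes. Lemma 5 gives one affine function $b_1$ whose squared distance from $f$ on both ports is at most $C\mathcal E$. Likewise we obtain $b_2$ on $P_2$. Restricting $f$ to the three folds gives
$$E(a,b_1)+E(b_1,b_2)+E(b_2,a)\le C\mathcal E,$$
where each term is written in the coordinates of its own fold.

Let $e_1,e_2,e_3$ be the gradients $\nabla'$ of $a,b_1,b_2$ in the frames of $F_1,F_2,F_3$, and put $e_4=e_1=e$. Lemma 6 gives
$$\kappa\sum_{j=1}^3|e_{j+1}-ZDe_j|^2\le C\mathcal E .$$
Since $ZD$ is orthogonal, the sum is at least $|e-We|^2/3$. Taking the infimum over $f$ yields $\kappa\beta^4\le CV(a)\le Cv$. $\square$

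The next two lemmas compare the plate and the hinge zone in terms of the same unknown number $v$.

**Lemma 8** *For all $f$, we have $v\,\mathrm{Var}_0(f)\le C_1R^2Q(f)$, where $C_1$ depends only on $d,A,L_1$.*

*Proof.* For a cell $i$ of the plate, let $S_i$ be the solid part of that cell and its neighboring cells. Let $Q_i$ be the energy of $f$ within distance $3\sqrt d\,L_1$ of the cell. Then $\sum_iQ_i\le CQ(f)$.

A connected family of boundedly many planar cubes covers $S_i$ and reaches, along the corridors, both foot ports of every module in the cell. Lemma 5 gives an affine $a_i$ whose squared distance from $f$ on all these cubes is at most $C_1Q_i$.

Use $f$ as a competitor in (A1) on each bridge of the cell. The average of a quadratic form over all signed permutations is its trace times $|\cdot|^2/d$. Hence
$$v|\nabla a_i|^2\le C_1Q_i .$$
Let $c_i$ be the value of $a_i$ at the center of the cell. Since $v\le C$, it follows that
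$$v\|f-c_i\|_{S_i}^2\le C_1Q_i.\tag{A2}$$
For adjacent cells, this implies $v(c_i-c_j)^2\le C_1(Q_i+Q_j)$.

On a rectangular grid with $O(R)$ points per side, the discrete Poincaré inequality reads
$$\min_c\sum_i(c_i-c)^2\le CR^2\sum_{i\sim j}(c_i-c_j)^2.\tag{A3}$$
Combining (A2) and (A3) proves the lemma. $\square$

**Lemma 9** *There is $C_2$, depending only on $d,A,K,\delta_1$, such that if $I\ge C_2$ and $\beta^2I\ge1$, then $\lambda_K^0\le C_2L_2^{-d}R^{-2}v$.*

*Proof.* Use the $I$ layers whose modules have the type for which $\nabla\ell$, on the entry foot, points along $x_1$. Fix any $\bar v>v$.

*Two functions on a bridge.* Take a competitor $f$ in (A1), for $a=x_1$, with value at most $\bar v$. On each foot port replace it by $a+\chi_U(f-a)$, with the cutoff decreasing toward the tip. Continue it by $a$ along the corridors.

A unit ball that meets the region where the cutoff varies has its center in $U^-$. Any other ball sees either $f$, or an affine function on planar data. By (L2) and (2), the new function $f_1$ has energy at most $C\bar v$. It equals $x_1$ on both corridors.

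Do the same with a competitor for $E(\ell,0)$ on the first fold, and continue by zero over the rest of the bridge. By Lemmas 6 and 7, this gives $f_2$ with energy at most $C\beta^{-4}\bar v$. It equals $\ell$ on the entry corridor and $0$ on the exit corridor.

*Test functions.* Number the chosen layers $1,\dots,I$, and translate so that slab $j$ lies in $(j-1)L_2<x_1<jL_2$. On the bridges of layer $j$, the function $\ell$ becomes
$$\ell_j=x_1-jL_2+\zeta L_2 .$$
The number $\zeta$ is independent of $j$, but we have no bound on it.

Fix a $K$-dimensional space of smooth functions compactly supported in $(0,1)$. For $w$ in this space, put
$$g_j=w(j/I),\qquad s_j=g_j-g_{j-1},\qquad a_j=L_2g_{j-1}+s_j\ell_j .$$
Then $a_j-a_{j-1}=(s_j-s_{j-1})\ell_j$, and $a_0=a_I=0$ for large $I$.

Set $f=a_j$ on slab $j$. On each module of layer $j$, set
$$f=(a_{j-1}-s_{j-1}x_1)+s_{j-1}f_1+(s_j-s_{j-1})f_2 .$$
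The first bracket is a constant. This function equals $a_j$ on the entry corridor and $a_{j-1}$ on the exit corridor. Set $f=0$ on the rest of $M$. Then $f$ is smooth, depends linearly on $w$, and vanishes on $M_0$.

*Energy.* Normalize $\int w^2=1$, so that $|s_j|\le C_K/I$ and $|s_j-s_{j-1}|\le C_K/I^2$. Only the bridges carry energy, and there are $IJ^{d-1}$ of them. Since $\beta^2I\ge1$,
$$Q(f)\le C_KIJ^{d-1}\bar v\,(I^{-2}+\beta^{-4}I^{-4})\le 2C_KJ^{d-1}\bar v/I .$$

*Norm.* Put $\bar g_j=(g_j+g_{j-1})/2$. On slab $j$,
$$|a_j/L_2-(\bar g_j+\zeta s_j)|\le2|s_j| .$$
The sum $\sum_j\bar g_js_j=\frac12\sum_j(g_j^2-g_{j-1}^2)$ is zero. So, whatever $\zeta$ may be,
$$\sum_j(\bar g_j+\zeta s_j)^2\ge\sum_j\bar g_j^2\ge I/2$$
for large $I$, while $\sum_js_j^2\le C_K/I$. Each slab has mass at least $cL_2^dJ^{d-1}$. Therefore
$$\|f\|^2\ge cL_2^{d+2}J^{d-1}I .$$

We have found a $K$-dimensional space with Rayleigh quotients at most $C_K\bar vL_2^{-d}(L_2I)^{-2}$. Since $L_2I\ge\delta_1R/2$, letting $\bar v\downarrow v$ finishes the proof. $\square$

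*Proof of Theorem 1.* Neither $C_1$ nor $C_2$ depends on $L_2$. Choose $L_2$ so that $C_1C_2L_2^{-d}\le\delta$; this fixes $\Lambda$.

We have $I\ge\delta_1/(2L_2h)$ and $\beta^2=c(d)^2\eta$. So if $C_*$ is large and $C_*h\le\eta\le1$, the hypotheses of Lemma 9 and the mass bound of Section 5 all hold. Lemmas 8 and 9 then give
$$\lambda_K^0\,\mathrm{Var}_0(f)\le C_2L_2^{-d}R^{-2}\,v\,\mathrm{Var}_0(f)\le\delta\,Q(f).\qquad\square$$

## B Appendix: Proof of Theorem 4

The manifold $M$ is flat, and only the holonomy of its bridges prevents us from unrolling it. We cancel this holonomy with pleats placed between the sample points. We work in the three-dimensional picture, and constants depend only on $d$.

*The holonomy.* Temporarily complete a bridge to a symmetric ring, by prolonging the wings in $P_0$ as well. Develop the ring into the plane, starting from the identity on the entry foot. The threefold symmetry induces a rigid motion $T$ of the plane, and one full circuit induces $T^3$.

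With sharp creases, $T$ would be the rotation through $\varphi$ about the apex. Rounding changes the length of each fold by $O(\beta^2)$. So $T$ is the rotation through $\varphi$ about a point $o$ within $O(\beta^2)$ of the apex. Thus the exit foot is developed by the rotation through $-\omega$ about $o$, where angles are measured in the direction of travel.

*The pleats.* Use polar coordinates $(r,\vartheta)$ about $o$. Choose an angular interval of fixed length whose rays cross the straight stretch $-60<t<-40$ of the entry corridor. Divide it into equal subintervals of length $\asymp\varepsilon$, so short that their wedges have width at most $\varepsilon/10$ in this stretch. Every second wedge is one of those the sample avoids.

Let $b(\vartheta)$ be a sum of identical smooth bumps, one in each avoided subinterval. On this stretch only, move the point $(r,\vartheta)$ to
$$o+r(\cos b\cos\vartheta,\ \cos b\sin\vartheta,\ \sin b).$$
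The image is part of a cone, so it is flat. Its intrinsic angle element is $(\cos^2b+b'^2)^{1/2}d\vartheta$.

If $\max|b'|=s$ is small, then $|b|\le Cs\varepsilon$, and the total intrinsic angle increases by $\asymp s^2$. By continuity, some $s\asymp\beta$ makes the increase exactly $\omega$. Then $|b''|\le C\beta/\varepsilon$.

No sample point moves. Other points move by at most $C\beta\varepsilon$, so the sample still has mesh $\varepsilon$.

*The parametrization.* Crossing the pleats composes the development with the rotation through $+\omega$ about $o$. The development therefore returns to the identity at the exit foot. After all modules are pleated, we obtain a single-valued development of the whole manifold, equal to the identity on the plate and the slabs.

Let $\Phi(\theta)$ be the developed position of the point that came from $\psi(\theta)$. Projection from a plane of slope $O(\beta)$ differs from unfolding by $O(\beta^2)$, and the pleats change the angle element by $O(\beta^2)$. Hence
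$$|\Phi(\theta)-\theta|+|D\Phi(\theta)-\mathrm{Id}|\le C\beta^2 .$$
Points of $\Theta$ at distance at most 1 are joined in $\Theta$ by a path of comparable length. So $\Phi$ changes all distances by a factor $1+O(\beta^2)$, and in particular it is injective.

Put $\tilde\Theta=\Phi(\Theta)$, and let $\tilde\psi$ be the inverse of the development. This map is smooth and exactly isometric. Its horizontal part is within $C\beta^2$ of the identity in $C^1$, and its height is $O(\beta)$ in $C^1$. For small $c(d)$, it is therefore an embedding obeying (D2), and parameters move by at most $\eta$. Condition (D1) persists after doubling $\Lambda$.

Finally, $D\tilde\psi$ has oscillation at most $C\beta$, and $|D^2\tilde\psi|\le C\beta/\varepsilon$. Both bounds keep their form in the original units. Using the first at distances above $\varepsilon$ and the second at distances below $\varepsilon$ gives the Hölder bound. $\square$

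## C Appendix: Proof of Theorem 3

*LTSA is Hessian-type.* Conditions (L1) and (L2) are immediate. For $m\in U^-$ we have $q_m(\chi_Uf)\le C\|f\|_U^2$, which gives (2).

For (1), cover $U$ by boundedly many overlapping subcubes of diameter $1/2$. Each lies in $B(m,1)$ for all its points $m$. So the squared error of the best affine fit on a subcube is at most $C$ times the energy there. The argument of Lemma 5 joins these fits into one.

*Comparison with the true coordinates.* From now on constants depend on $d$ and $\Lambda$, and we pull $\mu$ back to $\Theta$. Let $\Pi_m^0$ be the projection in $L^2(\nu_m)$ onto affine functions of $\theta$. Define $Q_0$ like $Q$, using $\Pi_m^0$, and put
$$G(f)=\int\mathrm{Var}_{\nu_m}(f)\,d\mu(m).$$

The principal components are eigenfunctions of the centered Gram operator, whose kernel is obtained by double centering $-\frac12|\psi(\theta)-\psi(\theta')|^2$. By (D2), this operator is within $C\eta$ of the corresponding operator for $\theta$. By (D1), the latter has rank $d$ and nonzero eigenvalues at least $c$.

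The Davis–Kahan theorem [11] says that a symmetric perturbation, small relative to a spectral gap, moves the spectral projection by at most a constant times their ratio. Hence $\|\Pi_m-\Pi_m^0\|\le C\eta$. Both projections fix constants, so
$$\big|Q(f)^{1/2}-Q_0(f)^{1/2}\big|\le C\eta\,G(f)^{1/2}.\tag{C1}$$

*A Poincaré inequality.* We claim that every $f$ can be written $f=a+g$, with $a$ affine and
$$G(g)\le CR^2Q_0(g),\qquad\|g\|^2\le CR^4Q_0(g).\tag{C2}$$

Take a maximal $1/10$-separated set $\{x_i\}\subset\Theta$, and join points at distance at most $3/10$. This graph obeys (A3). Indeed, assign to each integer point of $[0,R]^d$ a nearest $x_i$. By (D1), adjacent integer points go to vertices joined by a path of bounded length, and every vertex is a bounded number of steps from an assigned one. Each edge is used by boundedly many of these paths, so (A3) transfers from the grid.

Let $a_i$ be the best affine fit to $f$ on $N_i=\Theta\cap B(x_i,1/2)$. This set lies in the neighborhood of every data point within $1/4$ of $x_i$. Thus $\sum_i\|f-a_i\|^2_{N_i}\le CQ_0(f)$.

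Adjacent sets $N_i$ share a ball of radius $c$, so $\sum_{i\sim j}|\nabla a_i-\nabla a_j|^2\le CQ_0(f)$. By (A3), there is a vector $p$ with
$$\sum_i|\nabla a_i-p|^2\le CR^2Q_0(f).$$

Let $c_i$ be the mean of $f-p\cdot\theta$ on $N_i$. It follows that
$$\sum_i\|f-p\cdot\theta-c_i\|^2_{N_i}+\sum_{i\sim j}(c_i-c_j)^2\le CR^2Q_0(f).$$
By (D1), the sets $N_i$ meeting any one neighborhood are joined by paths of bounded length. This gives the bound on $G$. A second use of (A3) gives the bound on the norm, after subtracting a constant. Since $Q_0(g)=Q_0(f)$, this proves (C2).

*Conclusion.* If $\eta R\le c$, then (C1) and (C2) give
$$Q(g)^{1/2}\ge cR^{-2}\|g\|.$$
For affine $a$, (D1) gives $\|a\|^2\ge cR^{d+2}|\nabla a|^2$, while $G(a)\le CR^d|\nabla a|^2$. So by (C1),
$$Q(a)^{1/2}\le C\eta R^{-1}\|a\|.$$
This proves the bound on $\lambda_{d+1}$. Using $\|a\|\le\|f\|+\|g\|$ and absorbing the term in $\|g\|$, we obtain for every $f$
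$$\|g\|\le CR^2Q(f)^{1/2}+C\eta R\|f\|.$$

If $f$ is orthogonal to the affine functions, then $\|g\|\ge\|f\|$, which gives $\lambda_{d+2}\ge cR^{-4}$. If $Q(f)\le\lambda_{d+1}\|f\|^2$, then $\|g\|\le C\eta R\|f\|$. Since $R=1/h$, the theorem follows. $\square$
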